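\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Learning at the Centralized Rate in\\ Overlapping Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchy of agents must decide between two hypotheses. Each agent hears the one-bit decisions of a few subordinates and passes on the hypothesis that it finds more probable. In an $M$-ary tree, the error probability at the root is known to decay only as a stretched exponential in the number $N$ of measurements. We show that this loss disappears once an agent may report to two supervisors. For independent and identical leaf agents, we construct networks in which every agent hears at most three others and is heard by at most two, and in which Bayesian agents attain exactly the error probability of a center that hears all the leaves. With $O(N)$ agents and height $O(\log N)$, they come within any prescribed distance of the center's error exponent. With any superlinear number of agents, a single sequence of networks attains this exponent for all priors and all informative leaf decisions at once. These results hold however ties are broken, and neither of the two degrees can be lowered. When all $N$ agents of the network make measurements, subject to a mild tail condition, networks of degree $M$ attain the exponent of the star configuration up to $O(M^{-1/3})$.
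\end{abstract}

\section{Introduction}
A group of agents has to decide between two hypotheses, and each agent can listen to only a few others. Every agent announces one bit, namely the hypothesis that it finds more probable. It does not adjust this announcement for the benefit of its listeners. Can such a group learn exponentially fast in its size? Can it do as well as a center that hears everybody? Three structures are relevant to these questions.
\begin{itemize}
\item Star: One center hears the decisions of all $N$ measuring agents. Its error probability is $e^{-CN+o(N)}$, where $C$ is the Chernoff information of one decision, but its degree is unbounded.
\item Tree: Each agent hears $M$ subordinates and reports to one supervisor. Degrees are bounded, but the error probability decays subexponentially.
\item Overlapping hierarchy: An agent may report to several supervisors, as in a matrix organization. The reports that reach a supervisor are then dependent, because they draw on common sources that the supervisor does not see.
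\end{itemize}

If agents follow orders, the third structure poses no difficulty: they can simulate an adder and count the votes. A Bayesian agent will not send a carry bit. The designer chooses only who hears whom, and Bayes' rule then determines what every agent computes. We show that this limited control is enough to match the star.

\subsection{Related Work}
\subsubsection{Feedforward and Tree Structures}
Agents who hear all their predecessors may herd on the wrong decision \cite{Banerjee}, \cite{Bik}. In a tandem, even cooperating agents learn subexponentially \cite{tandem}. Trees of bounded height allow exponential decay \cite{bounded}, but their degrees grow with $N$.

For $M$-ary relay trees with binary messages, Kanoria and Montanari \cite{KM} prove that the error probability $P_N$ satisfies
\begin{equation}
\ln P_N^{-1}=O\big(N^{\log_M\frac{M+1}{2}}\big)
\label{eq:tree}
\end{equation}
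under any fusion rules. Zhang \emph{et al.} \cite{Zhang}, whose work is our starting point, show that Bayesian agents attain this order when $M$ is odd. In such a tree, selfishness costs nothing in the order of decay. Both papers leave the rate of learning in more general structures open, and \cite{KM} asks when networks of bounded degree allow exponential decay. To our knowledge, no rate faster than those of trees has been proved for Bayesian agents who act once, send one bit, and hear a bounded number of others.

\subsubsection{Networks with Overlaps}
Acemoglu \emph{et al.} \cite{acemoglu} give conditions for asymptotic learning in general networks. Overlaps are usually seen as an obstacle. Dasaratha and He \cite{DH} show that unobserved common sources can destroy almost all information even when beliefs are communicated, and H\k{a}z{\l}a \emph{et al.} \cite{Hazla} show that Bayesian inference in networks is computationally hard. Networks designed to support learning have been built from isolated early movers \cite{Sgroi}, expanders \cite{Arieli}, and butterflies \cite{Lu}. Sugano \cite{Sugano} constructs deterministic networks, of unbounded degree, in which all late agents learn from bounded signals. These designs aim at the accuracy of most or all agents, whereas we study the error exponent at the root.

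Closest to our question is the work of Bateni \emph{et al.} \cite{Bateni}, in the model of Kearns \emph{et al.} \cite{KRR}. There each agent fits a least-squares predictor and passes on its real-valued prediction, and networks of constant indegree are designed that recover the best linear predictor exactly. In our setting every message is a single bit, and the linear structure is not available.

\subsubsection{Majority Circuits}
Boolean circuits of linear size compute majority \cite{MP}. Valiant \cite{Valiant} obtains monotone formulas by recursive amplification on randomly chosen inputs, and Hoory \emph{et al.} \cite{HMP} use expansion to share gates between subformulas. We borrow both of these ideas. What we must add is that every gate is the Bayesian test for the joint law of its own inputs.

\subsection{Contributions}
Our results are the following. The first four hold for every way of breaking ties.
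\begin{itemize}
\item[1)] For every $N$ there is a network with indegree at most $3$ and outdegree at most $2$ in which Bayesian agents attain exactly the error probability of the star (Theorem~\ref{thm:exact}). It does not depend on the priors or on the leaf error probabilities, but it is very large.
\item[2)] For every $\epsilon>0$, networks with the same degrees, $O(N)$ agents, and height $O(\log N)$ attain
\[
\ln P_N^{-1}\ge (C-\epsilon)N
\]
(Theorem~\ref{thm:main}). This is our main result. The ternary tree has the same indegree and the same orders of size and height, and gives only $N^{\log_3 2}\approx N^{0.63}$.
\item[3)] With any superlinear number of agents, one sequence of networks attains the exponent $C$ for all admissible parameters simultaneously (Corollary~\ref{cor:univ}).
\item[4)] If every agent makes a measurement and $N$ counts all agents, networks of degree $M$ attain the exponent $C-O(M^{-1/3})$ (Theorem~\ref{thm:all}). This covers Gaussian measurements and all measurements with bounded likelihood ratio.
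\item[5)] The degrees $3$ and $2$ in the first three results cannot be lowered (Proposition~\ref{prop:opt}).
\end{itemize}

\section{Problem Formulation}
Let $\theta\in\{0,1\}$ be the index of the true hypothesis. The hypotheses $H_0,H_1$ have positive priors $\pi_0,\pi_1$ and probability measures $\PP_0,\PP_1$.

A \emph{network} is a finite directed acyclic graph of agents, one of which is the \emph{root}. An edge from $y$ to $z$ means that $z$ hears the binary message of $y$. We then call $y$ a \emph{child} of $z$ and $z$ a \emph{parent} of $y$. An agent is \emph{below} $z$ if a directed path leads from it to $z$. The network has \emph{degree} $(M,d)$ if every agent has at most $M$ children and at most $d$ parents. Its \emph{size} is the number of agents, and its \emph{height} is the length of a longest path.

Agents without children are \emph{leaves}. As in \cite{Zhang}, their messages $X=(X_1,\dots,X_N)$ are independent given $\theta$, with a common Type~I error probability $\alpha>0$ and a common Type~II error probability $\beta>0$. We assume that a leaf does better than guessing from the priors:
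\begin{equation}
\pi_0\alpha+\pi_1\beta<\min(\pi_0,\pi_1).
\label{eq:adm}
\end{equation}
Such parameters are called \emph{admissible}. Unless stated otherwise, the nonleaf agents are \emph{relays}, which make no measurements.

Every nonleaf agent uses the Bayesian likelihood-ratio test for the true joint law of its observations. Put $\mu=\pi_1\PP_1-\pi_0\PP_0$. A relay sends $1$ if the event that it observes has positive $\mu$-measure, and $0$ if the event has negative $\mu$-measure. Each agent may break ties in its own way, possibly by private randomization. We call any resulting profile of rules an \emph{equilibrium}. We write $P(G)$ for the supremum, over equilibria, of the total error probability at the root of $G$.

Let $|x|$ be the number of ones in a binary vector $x$. The posterior log-odds after $j$ ones among $m$ leaf messages are
\[
L(m,j)=\lambda+ju-(m-j)v,\qquad
\lambda=\ln\frac{\pi_1}{\pi_0},\quad u=\ln\frac{1-\beta}{\alpha},\quad v=\ln\frac{1-\alpha}{\beta}.
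\]
By \eqref{eq:adm}, $u,v>0$ and $L(m,0)<0<L(m,m)$ for $m\geq1$. Put $t=v/(u+v)\in(\alpha,1-\beta)$, and let $\KL$ denote binary relative entropy. The optimal error probability of the star is \cite{CT}
\[
P_N^*=e^{-CN+o(N)},\qquad C=\KL(t\|\alpha)=\KL(t\|1-\beta).
\]
Every relay network $G$ with $N$ leaves has $P(G)\ge P_N^*$. We ask:
\begin{itemize}
\item Can equality hold when the degrees are bounded?
\item How many agents are needed to approach the exponent $C$?
\item How small can the degrees be?
\end{itemize}

We use three simple facts throughout.
\begin{itemize}
\item[F1.] The test of an agent depends only on the agents below it. Adding listeners to a network does not change its equilibria.
\item[F2.] The total error probability of an agent is at most that of any other rule applied to its observations. In particular, it is at most that of each child. Hence joining the roots of several networks by a binary tree of agents gives a network at least as accurate as the best of them. (This standard principle is used in the same way in \cite{Bateni}.)
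\item[F3.] A relay with one child, called a \emph{repeater}, copies that child. Indeed, by F2 the child's error probabilities satisfy \eqref{eq:adm}, so its message $1$ has positive $\mu$-measure and its message $0$ has negative $\mu$-measure. An agent with $d$ parents can therefore reach them through a binary tree of fewer than $d$ repeaters, with at most $\lceil\log_2d\rceil$ repeaters on each path.
\end{itemize}

\section{Exact Aggregation}
In this section we show that Bayesian relays can reproduce the decision of the star. Let $T_k^m(x)=\mathbf 1\{|x|\ge k\}$ for $x\in\{0,1\}^m$. Call $m$ \emph{regular} if $L(m,j)\ne0$ for all $0\le j\le m$. The Bayesian test on $m$ leaves is then $T_k^m$, where $k\in\{1,\dots,m\}$ is determined by $L(m,k-1)<0<L(m,k)$.

\begin{Prop}
Fix admissible parameters. Of any two consecutive positive integers, at least one is regular. For every regular $m$ there is a network with $m$ leaves and at most three children per agent whose root computes the Bayesian test on all $m$ leaves in every equilibrium.
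\label{prop:block}
\end{Prop}

\begin{IEEEproof}
The integer $1$ is regular, and a single leaf is the required network. Suppose that $m$ is regular, with threshold $k$, and that $T_k^m$ has been realized. By F1 we may place copies of this network on any $m$-subsets of a larger set of leaves. We realize the test for the next regular integer. Since $L(m+1,k-1)<0<L(m+1,k+1)$, there are three cases.

\emph{Case I}: $L(m+1,k)>0$. Then $m+1$ is regular with threshold $k$. Let $g_i$ be $T_k^m$ applied to all of the $m+1$ leaves except the $i$th. Consider an agent that hears $g_1\vee\dots\vee g_{i-1}$ and $g_i$. If either message is $1$, the observed event lies in $\{|x|\ge k\}$, where every point has positive $\mu$-measure. The agent then sends $1$. If both messages are $0$, the observed event is obtained from $\{g_1=0\}$, which has negative measure, by deleting points of positive measure. The agent then sends $0$. Thus it computes $g_1\vee\dots\vee g_i$. A chain of such agents computes $g_1\vee\dots\vee g_{m+1}$, which equals $T_k^{m+1}$ because $k\le m$.

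\emph{Case II}: $L(m+1,k)<0$. Then $m+1$ is regular with threshold $k+1$. Exchanging the roles of $0$ and $1$ shows that the same chain computes $g_1\wedge\dots\wedge g_{m+1}=T_{k+1}^{m+1}$.

\emph{Case III}: $L(m+1,k)=0$. Then $L(m+2,k)=-v$ and $L(m+2,k+1)=u$, so $m+2$ is regular with test $T=T_{k+1}^{m+2}$. For $I\subseteq\{1,\dots,m+2\}$ with $|I|\ge2$, let $f_I$ be the Boolean function that differs from $T$ exactly on
\[
E_I=\{x:|x|=k+1,\ x_i=1\ \forall i\in I\}\ \cup\ \{x:|x|=k,\ x_i=0\ \forall i\in I\}.
\]
We realize every $f_I$ by induction on $|I|$. If $|I|=2$, then $f_I$ is $T_k^m$ applied to the leaves outside $I$.

If $|I|\ge3$, let $I_1,I_2,I_3$ be three distinct subsets of $I$ of size $|I|-1$, and let an agent hear $f_{I_1},f_{I_2},f_{I_3}$. Any two of the sets $E_{I_r}$ intersect exactly in $E_I$. So at each $x$, either all three messages differ from $T(x)$ or at most one does. It follows that the majority of the messages is $f_I$. It also follows that, when the messages are not unanimous, their majority equals $T(x)$ at every point of the observed event. In that case the agent strictly prefers the majority.

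Now let $U$ be the event that all three messages are $1$. Its points of negative measure have $|x|=k$ and vanish on $I$. Fix $i\in I$, and for such a point $x$ let $x'$ be obtained by changing $x_i$ to $1$. Then $T(x')=1$. Also, $x'$ lies in no $E_{I_r}$, because it has a single one in $I$ and $|I_r|\ge2$. Hence $x'\in U$. The set $\{x,x'\}$ specifies $m+1$ leaves with $k$ ones, so $\mu(\{x,x'\})=0$. These pairs are disjoint, and they miss the all-one vector, which belongs to $U$. Therefore $\mu(U)>0$. Symmetrically, the event that all three messages are $0$ has negative measure. The agent thus computes $f_I$.

For $I=\{1,\dots,m+2\}$ the set $E_I$ is empty, because $1\le k\le m$. So $f_I=T$.
\end{IEEEproof}

\begin{Theorem}
For every $N$ there is a network $G$ of degree $(3,2)$ with $N$ leaves such that $P(G)=P_N^*$ for all admissible parameters.
\label{thm:exact}
\end{Theorem}

\begin{IEEEproof}
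If $N$ is regular, Proposition~\ref{prop:block} gives a network with error probability $P_N^*$. Otherwise $N-1$ is regular and Case~III occurs. Then $T_k^{N-1}$ agrees with the Bayesian test on $N$ leaves except at ties, so it also has error probability $P_N^*$.

The construction depends only on the signs of $L(m,j)$ for $m\le N$. Hence only finitely many networks arise as the parameters vary. Place all of them on the same leaves, join their roots as in F2, and insert repeaters as in F3.
\end{IEEEproof}

\section{Error Probability Bounds: Majority Amplifier}
The networks of Proposition~\ref{prop:block} grow faster than any polynomial, so we will use them only on blocks of constant size. In this section we build a network of linear size, the \emph{amplifier}, which turns many block decisions into one decision with exponentially small error probability.

In a tree it suffices to compare each agent with the majority rule, as in \cite{Zhang}. With overlaps this comparison cannot be iterated, because it says nothing about how often two agents err together. We therefore determine the rules themselves. We keep the overlaps so small that two wrong children are always far less likely than one.

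\subsection{Construction}
The following is a standard probabilistic existence result for expanders. A proof is given in Appendix~A.

\begin{Lem}
Let $\Delta\ge3$ and $K\ge1$, and let $w\ge64\Delta^4K$ be a multiple of $\Delta$. There is a simple $\Delta$-regular bipartite graph with $w$ vertices on each side in which every set $S$ of at most $K$ left vertices has at least $(\Delta-2)|S|$ neighbors.
\label{lem:exp}
\end{Lem}

Fix an integer $s\ge7$, and put
\[
\eta=2^{2-s},\qquad \omega=64\cdot81^s,\qquad \Gamma=128(s+1).
\]
Let $j_s=0$ and $j_{r+1}=j_r+r$ for $r\ge s$. Given $h\ge1$, let $r^*$ be the largest $r$ with $j_r<h$. The amplifier with $h$ levels contains \emph{pools} $W_s,\dots,W_{r^*}$ of agents, of sizes
\[
w_r=64\cdot81^r\,2^{h-j_r}.
\]
These sizes decrease, since $2^r>81$. The $\omega2^h$ members of $W_s$ are the \emph{inputs}.

For $r<r^*$, take the graph of Lemma~\ref{lem:exp} with $\Delta=3^r$, $K=2^{h-j_r}$, and right side $W_r$. Keep $w_{r+1}$ of its left vertices. For each of them, build a complete ternary tree of height $r$ on its $3^r$ neighbors. The roots of these trees form $W_{r+1}$. Finally, build one complete ternary tree of height $h-j_{r^*}$ on distinct members of $W_{r^*}$. Its root is the \emph{output}.

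The \emph{level} of an agent is its distance from the inputs at this stage. Thus $W_r$ is at level $j_r$ and the output is at level $h$. A member of $W_r$ has at most $3^r$ parents. We connect it to them through repeaters as in F3, and assign level $j_r$ to these repeaters. A path meets at most $2r\le2(s+j_r)$ of them.

The amplifier has degree $(3,2)$ and height at most $3h$. Since $j_r$ grows quadratically in $r$, its size is at most
\[
\sum_{r=s}^{r^*}3\cdot3^rw_r\le A_s2^h,\qquad A_s:=192\sum_{r\ge s}243^r2^{-j_r}<\infty .
\]

\begin{Lem}
Assign bits to the inputs, and give every other agent the majority value of its children. If an agent at level $j$ has value $b$, then at least $(1-\eta)2^j$ inputs have value $b$.
\label{lem:cert}
\end{Lem}

\begin{IEEEproof}
The case $j=0$ is trivial, so let $j_r<j\le j_{r+1}$. The agent evaluates a ternary tree of height $j-j_r$ on distinct members of $W_r$. Hence at least $2^{j-j_r}$ members of $W_r$ have value $b$.

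Suppose that we have $k\le2^{j-j_{q+1}}$ members of $W_{q+1}$ with value $b$. Together they have at least $(3^q-2)k$ neighbors in $W_q$. Each of them has at most $3^q-2^q$ neighbors with value $1-b$. So at least $(2^q-2)k$ members of $W_q$ have value $b$. Keep exactly this many and continue downward. The number of inputs obtained is
\[
2^j\prod_{q=s}^{r-1}(1-2^{1-q})\ge(1-\eta)2^j .
\]
\end{IEEEproof}

\subsection{Error Probability Bounds}
With Section~\ref{sec:all} in mind, we allow the agents of the amplifier, including repeaters, to make measurements. These are identically distributed and, given $\theta$, independent of each other and of all other measurements. Their log-likelihood ratio $\ell=\ln(d\PP_1/d\PP_0)$ is finite, and for some $B,\kappa>0$ it satisfies
\begin{equation}
\max\{\PP_0(\ell\ge y),\ \PP_1(\ell\le-y)\}\le Be^{-(1+\kappa)y},\qquad y\ge0 .
\label{eq:tail}
\end{equation}
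We choose $s$ so that $(1+\kappa)(1-7\eta)>1$. Relays correspond to $\ell\equiv0$, and for them we take $B=\kappa=1$ and $s=7$.

Fix $\theta$ and a small $\delta>0$, and put $\Theta=(1-7\eta)\ln\delta^{-1}$. An agent is \emph{$c$-misled} if $(1-2\theta)\ell\ge c\Theta$. By \eqref{eq:tail}, for all sufficiently small $\delta$,
\begin{equation}
\PP_\theta(\text{the agent is $c$-misled})\le\delta^c\qquad\text{for all }c\ge1 .
\label{eq:misled}
\end{equation}
Suppose that some inputs are \emph{marked}. We extend the marks upward. An agent at level $j$ that is not an input is marked if
\begin{itemize}
\item[(i)] a majority of its children are marked, or
\item[(ii)] it is $2^j$-misled, or
\item[(iii)] it has three children, one of them is marked, and it is $2^{j-1}$-misled.
\end{itemize}
This definition does not refer to any equilibrium. For relays, only (i) can occur.

\begin{Lem}
Assume \eqref{eq:misled}, and let $\delta\le\rho\le1$. Suppose that the inputs are marked independently, each with probability at most $\rho$, and that the measurements of the other agents of the amplifier are drawn under $H_\theta$, independently of these marks. Then an agent at level $j$ is marked with probability at most $(\Gamma\rho^{1-\eta})^{2^j}$.
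\label{lem:mark}
\end{Lem}

The proof is a union bound based on Lemma~\ref{lem:cert}, and is given in Appendix~B. We can now determine how Bayesian agents behave in the amplifier.

\begin{Prop}
There is $\delta_0>0$, independent of $h$, such that the following holds for $\delta\le\delta_0$. Suppose that the input messages are independent given $\theta$, and that all their Type~I and Type~II error probabilities lie in $[\delta^{1+\eta},\delta]$. Then, in every equilibrium:
\begin{itemize}
\item[(a)] Given the messages heard by a noninput agent at level $j$, the posterior log-odds favor their majority value by at least $c\Theta$. Here $c=2^j$ if the messages are unanimous, and $c=2^{j-1}$ otherwise. In particular, relays use the majority rule.
\item[(b)] If all wrong inputs are marked, then all wrong agents are marked. Both error probabilities of the output are at most $\delta^{(1-2\eta)2^h}$.
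\end{itemize}
\label{prop:amp}
\end{Prop}

\begin{IEEEproof}
Choose $\delta_0$ so that, for $\delta\le\delta_0$ and both values of $\theta$, \eqref{eq:misled} holds and
\[
\PP_\theta(|\ell|<\Theta)\ge\frac12,\qquad
\delta^\eta\le\min\left\{2^{-\Gamma},\frac{\pi_0}{2\pi_1},\frac{\pi_1}{2\pi_0}\right\}.
\]
An agent that satisfies (a) can be wrong in only three ways. Either a majority of its children are wrong, or none is wrong and it is $2^j$-misled, or one of three is wrong and it is $2^{j-1}$-misled. So, wherever (a) holds, marks on the wrong inputs spread to all wrong agents. By Lemma~\ref{lem:mark} with $\rho=\delta$, part (b) follows from part (a).

We prove (a) by induction from the inputs upward. Let $z$ be at level $j$, and suppose that (a) holds below $z$. Mark the wrong inputs. Lemma~\ref{lem:mark} gives, for both values of $\theta$,
\begin{equation}
\PP_\theta(\text{a majority of the children of $z$ are wrong})\le\delta^{(1-2\eta)2^j}.
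\label{eq:upper}
\end{equation}
It also shows that each child is wrong with probability at most $\delta^{1-2\eta}$.

Next we bound from below the error probability of a child $y$ at level $i$. Starting at $y$ and moving down to the inputs, select two children of every selected agent that has three, and the child of every selected repeater. This selects at most $2^i$ inputs and at most
\[
\sum_{q=0}^i2^{i-q}(1+2s+2q)\le\Gamma2^i
\]
other agents. Suppose that the selected inputs are all wrong and that the other selected agents all have $|\ell|<\Theta$. Then $y$ is wrong, by (a). Hence
\begin{equation}
\PP_\theta(y\text{ is wrong})\ge\delta^{(1+\eta)2^i}\,2^{-\Gamma2^i}\ge\delta^{(1+2\eta)2^i}.
\label{eq:lower}
\end{equation}

Now consider a pattern of messages heard by $z$, with majority value $b$. By \eqref{eq:upper}, its probability under $H_{1-b}$ is at most $\delta^{(1-2\eta)2^j}$. If the pattern is unanimous, its probability under $H_b$ is at least $1-3\delta^{1-2\eta}\ge1/2$. Otherwise one child $y$, at level $j-1$, dissents. Under $H_b$ the pattern occurs whenever $y$ is wrong and the majority is not. By \eqref{eq:upper} and \eqref{eq:lower}, its probability is at least
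\[
\delta^{(1+2\eta)2^{j-1}}-\delta^{(1-2\eta)2^j}\ge\frac12\,\delta^{(1+2\eta)2^{j-1}} .
\]
In both cases the likelihood ratio in favor of $H_b$ is at least $\frac12\delta^{-(1-6\eta)c}$. Multiplying by $\pi_b/\pi_{1-b}\ge2\delta^{\eta}$ and using $c\ge1$ proves (a) for $z$.
\end{IEEEproof}

\section{Asymptotic Convergence Rates: Networks of Linear Size}
The amplifier gives exponential decay, but with a small exponent. We raise the exponent to $C-\epsilon$ in two steps. First we feed the amplifier with Bayesian block decisions, which places its threshold near the optimal fraction $t$. Then we combine a bounded number of copies of the resulting network, each of which reads the leaves in a different order.

\subsection{Modules}
Fix a block length $m$, and let $n\ge2\omega m$. A \emph{module} on $n$ leaves is built as follows. Take the largest $h$ with $\omega2^hm\le n$, and form $\omega2^h$ disjoint blocks of $m$ leaves. Each input of an amplifier with $h$ levels is the Bayesian decision based on one block $x$ and on one measurement. That is, it is determined by the sign of $L(m,|x|)+\ell$. For relays, we take $m$ regular and obtain this decision from Proposition~\ref{prop:block}. In Section~\ref{sec:all}, it is made by one agent with $m$ children.

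For $0<\tau<\min(t-\alpha,1-\beta-t)$, define the sets of leaf vectors
\[
R_0=\{x:|x|\le(t-\tau)n\},\qquad R_1=\{x:|x|\ge(t+\tau)n\}.
\]
The convex functions $\KL(\cdot\|\alpha)$ and $\KL(\cdot\|1-\beta)$ have slopes of magnitude at most $u+v$ at $t$. So the Chernoff bound gives
\begin{equation}
\PP_\theta(X\notin R_\theta)\le e^{-(C-(u+v)\tau)n}.
\label{eq:atyp}
\end{equation}
We call the set $\{x:|x|=j\}$ \emph{layer} $j$.

\begin{Prop}
Put $\gamma=1/(8\omega)$. There are $\tau_0,m_0>0$ such that the following holds whenever $\tau\le\tau_0$ and $m\tau^2\ge m_0$. The inputs of the amplifier satisfy the hypotheses of Proposition~\ref{prop:amp}. Moreover, for each $\theta$ there is an event $S_\theta$, determined by the leaf messages and the measurements in the module and not depending on the equilibrium, such that a wrong output under $H_\theta$ implies $S_\theta$, and
\begin{equation}
\PP_\theta\big(S_\theta\ \big|\ |X|=j\big)\le(n+1)e^{-\gamma\tau^2n}\quad\text{for every layer $j$ in $R_\theta$}.
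\label{eq:layer}
\end{equation}
\label{prop:module}
\end{Prop}

\begin{IEEEproof}
The total error probability of a block decision is at most $P_m^*$. Choose $y_0$ such that $|\ell|\le y_0$ has probability at least $1/2$ under both hypotheses. The Type~I error probability of a block decision is at least half the $\PP_0$-probability that its block satisfies
\[
L(m,|x|)=\lambda+(u+v)(|x|-tm)>y_0 .
\]
This binomial tail is $e^{-Cm+o(m)}$, and the Type~II error is treated in the same way. So both error probabilities are $e^{-Cm+o(m)}$, uniformly over tie-breaking rules. For large $m$, Proposition~\ref{prop:amp} therefore applies with $\delta=e^{-Cm/(1+\eta/2)}$.

By symmetry it suffices to consider $\theta=0$. Mark an input if $L(m,|x|)+\ell\ge0$, and let $S_0$ be the event that the output is marked. By Proposition~\ref{prop:amp}(b), a wrong output implies $S_0$.

To bound the probability of $S_0$, let the leaf messages be independent with mean $j/n\le t-\tau$, and draw the measurements of the nonleaf agents under $H_0$. An input is marked only if $|x|\ge(t-\tau/2)m$ or $\ell\ge(u+v)\tau m/2-\lambda$. By Hoeffding's inequality and the bound $\PP_0(\ell\ge y)\le e^{-y}$, this has probability at most
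\[
e^{-m\tau^2/2}+e^{\lambda-(u+v)\tau m/2}\le\rho:=e^{-m\tau^2/3},
\]
provided that $\tau_0$ is small and $m_0$ is large. Under the same conditions, $\rho\ge\delta$ and $\Gamma\rho^{1-\eta}\le e^{-m\tau^2/4}$. Since $m2^h>n/(2\omega)$, Lemma~\ref{lem:mark} bounds the probability of $S_0$ by $e^{-\gamma\tau^2n}$.

Under this auxiliary law, the event $|X|=j$ has probability at least $1/(n+1)$. Conditioned on that event, the auxiliary law agrees with $\PP_0(\cdot\mid|X|=j)$. This proves \eqref{eq:layer}.
\end{IEEEproof}

\subsection{Attaining the Exponent of the Star}
For a Boolean function $F$ on $\{0,1\}^N$, let $q(j,b)$ be the fraction of layer $j$ on which $F=b$.

\begin{Lem}
Let $K\ge1$ and $\Lambda=2K2^K(N+1)$. There are permutations $\sigma_1,\dots,\sigma_K$ of the coordinates such that the functions $F_i=F\circ\sigma_i$ have the following property. For all $i,j,b$ and every set of the form $Q=\{x:|x|=j,\ F_l(x)=b_l\text{ for all }l\ne i\}$,
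\[
\#\{x\in Q:F_i(x)=b\}\le\Lambda\,q(j,b)\,\#Q .
\]
\label{lem:perm}
\end{Lem}

\begin{IEEEproof}
Choose the permutations independently and uniformly. Given all of them except $\sigma_i$, the set $Q$ is fixed, and the left side has mean $q(j,b)\,\#Q$. By Markov's inequality, each condition fails with probability at most $1/\Lambda$. There are $\Lambda/2$ conditions.
\end{IEEEproof}

\begin{Theorem}
Fix admissible parameters and $\epsilon>0$. There is a constant $A$ such that, for all large $N$, some relay network $G_N$ of degree $(3,2)$ has $N$ leaves, size at most $AN$, height at most $3\log_2N+A$, and
\[
P(G_N)\le e^{-(C-\epsilon)N}.
\]
\label{thm:main}
\end{Theorem}

\begin{IEEEproof}
Choose $\tau\le\tau_0$ with $(u+v)\tau\le\epsilon/2$, and a regular $m\ge m_0/\tau^2$. By Propositions~\ref{prop:block}--\ref{prop:module}, the module on $n=N$ leaves computes the same Boolean function $F$ in every equilibrium. Moreover, $q(j,1-\theta)\le(N+1)e^{-\gamma\tau^2N}$ for every layer $j$ in $R_\theta$.

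Let $J=\lceil C/(\gamma\tau^2)\rceil$ and $K=3^J$. Place $K$ modules on the same leaves so that they compute the functions $F_1,\dots,F_K$ of Lemma~\ref{lem:perm}. Build a complete ternary tree of height $J$ on their outputs, and call it the \emph{top tree}. Insert repeaters as in F3. Since $m$ and $J$ do not depend on $N$, the bounds on size and height hold. We now fix an equilibrium.

First, for large $N$, each agent of the top tree sends $b$ whenever all modules below it send $b$. To see this, let
\[
\xi=\max_\theta\PP_\theta(F_i(X)\ne\theta\text{ for some }i),
\]
which tends to $0$ by \eqref{eq:atyp} and \eqref{eq:layer}. If the claim holds for the children of an agent, then the pattern $(b,b,b)$ has probability at least $1-\xi$ under $H_b$ and at most $\xi$ under $H_{1-b}$. So the agent follows this pattern, and the claim holds by induction.

Second, put $\zeta=\Lambda(N+1)e^{-\gamma\tau^2N}$. The measure $\PP_\theta$ is uniform on each layer, and tie-breaking randomization is independent of $X$. Hence Lemma~\ref{lem:perm} gives
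\begin{equation}
\PP_\theta\big(E,\ F_i(X)\ne\theta,\ X\in R_\theta\big)\le\zeta\,\PP_\theta(E)
\label{eq:cond}
\end{equation}
for every event $E$ determined by the outputs of the other modules and by the randomization.

Let $Z$ and $Z'$ be the messages of two siblings at height $r$ in the top tree. They depend on disjoint sets of $3^r$ modules. If $Z'\ne\theta$, then one of its modules is wrong, by the first step. Applying \eqref{eq:cond} with $E=\{Z\ne\theta\}$, we obtain
\[
\PP_\theta(Z\ne\theta,\ Z'\ne\theta,\ X\in R_\theta)\le3^r\zeta\,\PP_\theta(Z\ne\theta).
\]
Let $p_r$ be the largest total error probability at height $r$. By F2, an agent is at least as accurate as the majority of its children, and the majority errs only if one of three pairs errs. Together with \eqref{eq:atyp}, this gives
\[
p_{r+1}\le e^{-(C-\epsilon/2)N}+K\zeta\,p_r,\qquad0\le r<J .
\]
For large $N$ we have $K\zeta\le1/2$, and so $p_J\le2e^{-(C-\epsilon/2)N}+(K\zeta)^J$. By the choice of $J$, the last term is at most a polynomial in $N$ times $e^{-CN}$.
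\end{IEEEproof}

The designer need not know the parameters if the size may be slightly superlinear.

\begin{Cor}
Let $g(N)\to\infty$. There is a sequence of relay networks $G_N$ of degree $(3,2)$, with $N$ leaves, size $O(Ng(N))$, and height $O(\log N)$, such that for all admissible parameters
\[
\lim_{N\to\infty}\frac1N\ln P(G_N)^{-1}=C .
\]
\label{cor:univ}
\end{Cor}

\begin{IEEEproof}
For relays we have $s=7$, and Lemma~\ref{lem:perm} involves only the function $F$. So the sequence in Theorem~\ref{thm:main} is specified by a finite \emph{design}: a block network, its threshold, and $J$. Enumerate all designs. For large $N$, the $i$th design gives a network of size at most $A^{(i)}N$ and height at most $3\log_2N+A^{(i)}$.

Let $r(N)\to\infty$ so slowly that the first $r(N)$ networks are defined and $\sum_{i\le r(N)}A^{(i)}\le\min\{g(N),\ln N\}$. Place these networks on the same leaves, join their roots as in F2, and insert repeaters. For any admissible parameters and any $\epsilon>0$, the design of Theorem~\ref{thm:main} is eventually included. The reverse inequality follows from $P(G_N)\ge P_N^*$.
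\end{IEEEproof}

\begin{Rem}
The orders of size and height in Theorem~\ref{thm:main} are the least possible for a root that lies above $\Omega(N)$ leaves. Also, outside the top tree, which has bounded size, the Bayesian test of every agent is simply AND, OR, majority, or copying.
\end{Rem}

\section{Optimality of the Degrees}
We now show that Theorems~\ref{thm:exact} and~\ref{thm:main} fail if either degree is lowered.

\begin{Prop}
Let $G$ be a relay network with $N$ leaves.
\begin{itemize}
\item[(a)] If every agent has at most two children, $\pi_0=\pi_1$, and $\alpha=\beta$, then $P(G)=\alpha$.
\item[(b)] If $G$ has degree $(3,1)$, then in every equilibrium the total error probability at the root is at least
\[
\min(\pi_0,\pi_1)\,\min(\alpha,\beta)^{N^{\log_32}}.
\]
\end{itemize}
\label{prop:opt}
\end{Prop}

\begin{IEEEproof}
For (a), let every relay copy its first child. Then every message equals the message of some leaf. Two children either carry the same leaf, and always agree, or carry different leaves, in which case a disagreement is a tie. So this profile is an equilibrium, and its error probability is $\alpha$. By F2, no equilibrium is worse. Part (b) is proved in Appendix~C.
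\end{IEEEproof}

\begin{Rem}
Part (b) holds for trees of any shape, and its exponent is that of the balanced ternary tree in \eqref{eq:tree}. Part (a) relies on ties. If every positive integer is regular, then Case~III of Proposition~\ref{prop:block} never occurs, and degree $(2,2)$ suffices for exact aggregation.
\end{Rem}

\section{Measurements at Every Agent}
\label{sec:all}
So far $N$ has counted only the leaves. In the usual model of social learning \cite{acemoglu}, every agent makes a measurement, and the rate is measured against the whole population. Two difficulties arise. Agents may overrule their children on the strength of their own measurements, and almost the entire population must consist of leaves if the exponent is to approach $C$.

Suppose that all measurements are independent and identically distributed given $\theta$, and that they satisfy \eqref{eq:tail}. By Markov's inequality, this holds whenever $\mathbb E_1e^{\kappa\ell}$ and $\mathbb E_0e^{-\kappa\ell}$ are finite for some $\kappa>0$. The leaves apply the Bayesian test to their measurements with a common tie-breaking rule, and we assume \eqref{eq:adm}. The star with $N$ agents again has exponent $C$.

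\begin{Theorem}
There are constants $c_1$ and $M_0$ such that, for every $M\ge M_0$ and all large $N$, some network $G_N$ of degree $(M,M)$ with $N$ agents in total satisfies
\[
P(G_N)\le\exp\big\{-(C-c_1M^{-1/3})N\big\}.
\]
\label{thm:all}
\end{Theorem}

\begin{IEEEproof}
Take $m=M$ and $\tau=M^{-1/3}$, so that Proposition~\ref{prop:module} applies for large $M$. Let $K$ be the least odd integer with $K\ge2C/(\gamma\tau^2)$. Then $K=O(M^{2/3})$, so $K\le M$ for large $M$.

Place $K$ modules on the same $n$ leaves, the $i$th of which reads the leaves in the order $\sigma_i$. Let the root hear the $K$ outputs. This network has degree $(M,M)$. It has at most $KA_sn/M+1\le c_2\tau n+1$ nonleaf agents, where $c_2$ does not depend on $M$. We take $n=\lfloor(N-1)/(1+c_2\tau)\rfloor$, and add unused leaves to make the size exactly $N$.

Let $S_\theta^{(i)}$ be the event of Proposition~\ref{prop:module} for the $i$th module. By F2, in every equilibrium the error probability at the root is at most
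\[
\Phi=\sum_\theta\pi_\theta\,\PP_\theta\big(S_\theta^{(i)}\text{ occurs for more than $K/2$ indices }i\big).
\]
The quantity $\Phi$ depends on the permutations but not on the equilibrium.

Choose the permutations independently and uniformly, and condition on $\theta$ and on $X=x\in R_\theta$. The modules have separate permutations and separate measurements, so the events $S_\theta^{(i)}$ are then independent. The probability of each is bounded by \eqref{eq:layer}. With \eqref{eq:atyp}, for large $n$ the mean of $\Phi$ is at most
\[
e^{-(C-(u+v)\tau)n}+2^K\big((n+1)e^{-\gamma\tau^2n}\big)^{K/2}
\le2e^{-(C-(u+v)\tau)n}.
\]
Fix permutations for which $\Phi$ does not exceed its mean. Since $n\ge(1-c_2\tau)N-2$, the theorem follows.
\end{IEEEproof}

\begin{Rem}
For binary measurements, $C$ is the Chernoff information of the raw data. In this case Bayesian agents in networks of bounded degree come arbitrarily close to the best exponent available to any network, with any messages and any rules.
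\end{Rem}

\begin{Rem}
For equally likely hypotheses and Gaussian measurements that differ in mean, degree $(3,2)$ already gives $P(G_N)=e^{-\Omega(N)}$ in this model. Take as inputs of the amplifier the roots of disjoint ternary trees of a fixed large height. Their two error probabilities are equal by symmetry, and they are small by comparison with the majority rule. So Proposition~\ref{prop:amp}(b) applies.
\end{Rem}

\section{Concluding Remarks}
Learning in relay trees is slow because every report has a single listener. With two listeners per report, agents who hear three bits and simply state their own best guesses can reproduce the accuracy of a center. A linear number of such agents comes arbitrarily close to the center's exponent.

Several problems are left open. We do not know whether exact aggregation is possible with polynomially many Bayesian agents, or whether the exponent $C$ itself can be reached with $O(N)$ agents. Our networks of linear size are obtained by the probabilistic method, and their constants are large, so small explicit designs would be of interest. Finally, Proposition~\ref{prop:block} relies on identical leaves. The best exponent at degree $(3,2)$ for leaves of unequal quality is unknown.

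\appendices
\section{Proof of Lemma \ref{lem:exp}}
\begin{IEEEproof}
Split the right side into $\Delta$ groups of $w/\Delta$ vertices, and give each right vertex $\Delta$ slots. For each group independently, match the $w$ left vertices uniformly at random to the $w$ slots of the group. The resulting graph is simple and $\Delta$-regular.

Fix a set $S$ of $k\le K$ left vertices, and reveal its $\Delta k$ edges one at a time. Given the past, an edge ends at a previously reached vertex with probability at most $\Delta k/(w-k)\le2\Delta k/w$. If $S$ has fewer than $(\Delta-2)k$ neighbors, this happens at least $2k$ times. Hence the probability that some set fails is at most
\[
\sum_{k=1}^K\binom wk\binom{\Delta k}{2k}\Big(\frac{2\Delta k}{w}\Big)^{2k}
\le\sum_{k=1}^K\Big(\frac{e^3\Delta^4k}{w}\Big)^k
\le\sum_{k\ge1}\Big(\frac{e^3}{64}\Big)^k<1 .
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:mark}}
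\begin{IEEEproof}
We define \emph{explanations} recursively. The only explanation of an input is the assertion that it is marked. An explanation of another agent consists of one of the reasons (i)--(iii), together with explanations of the children that this reason needs. These are two children (or the only child) for (i), none for (ii), and one for (iii). A marked agent has an explanation all of whose assertions are true.

Let $\nu_j$ be the largest number of explanations of an agent at level $j$. A repeater has one more explanation than its child, and a path meets at most $2(s+j)$ repeaters at level $j$. So $\nu_0\le1+2s$ and
\[
\nu_j\le3\nu_{j-1}^2+3\nu_{j-1}+1+2(s+j)\le7\nu_{j-1}^2+2(s+j).
\]
Since $128(s+j)\le\Gamma^{2^j}$, induction gives $\nu_j\le\Gamma^{2^j}/8$.

Fix an explanation of an agent at level $j$. The same agent may occur in it several times. Give weight $1$ to each distinct input that occurs. Give every other agent the largest $c$ for which it is asserted to be $c$-misled, or weight $0$ if there is no such assertion. Let $W$ be the total weight. By independence and \eqref{eq:misled}, the assertions are all true with probability at most $\rho^W$. It remains to show that $W\ge(1-\eta)2^j$.

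In the majority evaluation of Lemma~\ref{lem:cert}, any agent at level $i$ can be \emph{forced} to have value $1$ by setting at most $2^i$ inputs to $1$. Set to $1$ all inputs that occur in the explanation. Force every agent that occurs with reason (ii). For every other agent that occurs with reason (iii), choose one such occurrence, and force a child different from the one explained there. Set the remaining inputs to $0$.

At most $W$ inputs now have value $1$. By induction from the inputs upward, every agent that occurs in the explanation has value $1$. Lemma~\ref{lem:cert} gives $W\ge(1-\eta)2^j$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:opt}(b)}
\begin{IEEEproof}
We adapt the product argument of \cite{KM} to trees of arbitrary shape. The root and the agents below it form a tree, so the messages heard by an agent are independent given $\theta$. By F2, each of them satisfies \eqref{eq:adm}. By induction from the leaves, all error probabilities are positive, every agent follows unanimous children, and its posterior odds increase strictly in each message. Hence, once all randomization is fixed, every agent computes a nonconstant monotone function of its children's messages.

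Consider an agent whose subtree has $n$ leaves. Let $a$ be the least number of leaves that force it to send $1$ by all sending $1$, and define $b$ likewise for $0$. We claim that $ab\le n^p$, where $p=\log_34$. At the root this gives $\min(a,b)\le N^{\log_32}$. Since the error probability is at least $\pi_0\alpha^a+\pi_1\beta^b$, averaging over the randomization then completes the proof.

The claim is clear for a leaf. Let the children of an agent have parameters $a_i,b_i,n_i$, and suppose that $V_i:=a_ib_i\le n_i^p$. For the AND of two messages,
\[
ab=(a_1+a_2)\min(b_1,b_2)\le V_1+V_2,
\]
and the same bound holds for OR. Every nonconstant monotone function of at most three variables, other than majority, is an AND/OR formula that uses each variable at most once. For these functions, $ab\le\sum_iV_i\le n^p$.

For majority, label the children so that $n_3$ is smallest. Let $a^-\le a^+$ be the numbers $a_1,a_2$ in order, and define $b^-\le b^+$ likewise. Then $a=a^-+ya^+$ and $b=b^-+zb^+$, where $y,z\in[0,1]$ are given by $ya^+=\min(a_3,a^+)$ and $zb^+=\min(b_3,b^+)$. We have
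\[
a^-b^-\le\min(V_1,V_2),\qquad\max(a^-b^+,a^+b^-)\le\max(V_1,V_2)\le a^+b^+ .
\]
Using $y+z\le1+yz$ and $yza^+b^+\le V_3$, we obtain
\[
ab\le V_1+V_2+2V_3\le n_1^p+n_2^p+2n_3^p\le(n_1+n_2+n_3)^p .
\]
The last step is an equality when $n_1=n_2=n_3$, and its right side grows faster than its left side in each of $n_1$ and $n_2$.
\end{IEEEproof}

\end{document}
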